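\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,natbib,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\kl}{kl}
\allowdisplaybreaks

\title{Logistic Apple Tasting: Improved and Optimal Bayesian Regret Bounds for Thompson Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In apple tasting, a learner labels items one at a time and sees the true class only when it predicts class $1$. For the logistic version with $d$ features and $T$ rounds, Grant and Leslie bound the Bayesian regret of Thompson Sampling (TS) by $O(\sqrt{dT\log T})$, and later analyses give the same order. We improve this order in two ways. For every fixed sequence of bounded contexts and every prior on the unit ball, we prove a bound of $O(\sqrt{dT\log\log T})$, with no assumption on how often classes are revealed. For exchangeable contexts, which include i.i.d.\ contexts and any list of contexts in random order, we prove a bound of $O(\sqrt{d/t})$ in every round $t$, and hence $O(\sqrt{dT})$ in total. This second result holds for every prior, needs no bound on the contexts or the parameter, and is matched by a lower bound for all policies.
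\end{abstract}

\textbf{Keywords:} Apple Tasting, Thompson Sampling, Bayesian Regret, Logistic Regression, Chaining

\section{Introduction}

An inspector finds out whether a product is faulty only by inspecting it, and a lender finds out whether an applicant repays only by granting the loan. In such tasks one of the two decisions produces a label and the other produces nothing. A decision-maker must therefore sometimes act against its current best guess in order to keep learning. This is the apple tasting problem of \citet{HLL}.

\citet{GL} studied the case in which classes follow a logistic regression model. Their main theorem bounds the Bayesian regret of Thompson Sampling by $O(\sqrt{dT\log T})$, assuming that the expected time between revealed classes is bounded. They conjectured that this is optimal up to logarithmic terms. This paper is about those terms. We show that in their setting $\log T$ can be replaced by $\log\log T$, and that it can be removed when the contexts arrive in random order.

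\subsection{Logistic Contextual Apple Tasting}

A parameter $\theta^*\in\R^d$ with prior $\pi_0$ and contexts $x_1,\dots,x_T\in\R^d$ are determined before play begins. Given these, the classes $C_t\in\{0,1\}$ are independent with means
\[
\eta_t=\sigma(x_t^\top\theta^*),\qquad \sigma(z)=(1+e^{-z})^{-1}.
\]
In round $t$ the learner sees $x_t$, chooses $A_t\in\{0,1\}$ and observes $A_tC_t$. Action $0$ costs $l_{01}C_t$. Action $1$ costs $1$ if $C_t=0$ and $l_{11}$ if $C_t=1$, where $0\le l_{11}\le l_{01}$. Put
\[
\ell=1+l_{01}-l_{11}.
\]
The expected loss of action $0$ exceeds that of action $1$ by $\ell\eta_t-1$. Hence $\alpha(x,\theta)=\I\{\ell\sigma(x^\top\theta)>1\}$ is an optimal action under $\theta$. With $A_t^*=\alpha(x_t,\theta^*)$, the regret in round $t$ and the Bayesian regret of a policy $\varphi$ are
\[
\Delta_t=(\ell\eta_t-1)(A_t^*-A_t),\qquad BR(T,\varphi)=\sum_{t=1}^T\E\Delta_t .
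\]

Thompson Sampling, $\varphi^{TS}$, draws $\theta_t$ from the posterior and plays $\alpha(x_t,\theta_t)$. We use an equivalent description. Let $Z_1,\dots,Z_T$ be independent uniform variables on $[0,1]$, independent of the parameter, contexts and classes. Let $\F_t$ be generated by $(x_s,Z_s,A_sC_s)_{s\le t}$. Then TS plays
\[
A_t=\I\{Z_t<p_t\},\qquad p_t=\PP(A_t^*=1\mid\F_{t-1},x_t).
\]

\subsection{Partial Monitoring}

Apple tasting is a partial monitoring game with side information. It belongs to the class for which \citet{BS} obtain regret of order $\sqrt T$, up to logarithms and powers of $d$. After a shift and rescaling of the losses it is also a two-armed logistic contextual bandit, in which action $1$ has mean reward $\eta_t$ and action $0$ has the known mean reward $1/\ell$. The strongest existing guarantees come from this second view.

\subsection{Related Literature}

\citet{GL} build on the information ratio of \citet{RVR} and the quantisation method of \citet{DVR}. The closest later result is due to \citet[Corollary 1]{NOPS}. For $K$-armed logistic contextual bandits with parameter norm at most $S$ and feature norm at most $B$, they bound the Bayesian regret of TS by $\sqrt{2KT(d\log(2SBT+1)+1)}$. This already dispenses with the assumption on revealed classes, and it allows contexts that react to past play, which we do not consider. To our knowledge it is the best published order for our problem, for both fixed and i.i.d.\ contexts.

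Among frequentist results for finite-armed logistic bandits, \citet{Jun} obtain a leading term $\tilde O(\sqrt{dT})$ for i.i.d.\ contexts with well-conditioned covariance. \citet{BL} remove these conditions and obtain $\tilde O(\kappa\sqrt{dT}+\kappa^{2.5}d^{2.5})$, where $1/\kappa$ is the smallest slope of the link. For finite-armed linear bandits, \citet{LWZ} prove a lower bound of order $\sqrt{dT\log(T/d)}$. Their adversary chooses the parameter and the ordered sequence of contexts together, so their bound does not conflict with our theorems. Apple tasting with general hypothesis classes and adversarial labels is studied by \citet{RSRT}.

Without contexts, logarithm-free bounds are known for TS in multi-armed bandits \citep{BuL}. \citet{GROS} use chaining to obtain one for a two-step variant of TS in linear bandits with smooth rewards.

Our proofs borrow several ideas. Chaining over a known sequence of contexts follows the full-information analysis of \citet{CBL}. Keeping the noise of an estimator independent of the rule that selects its data goes back to \citet{Auer}. Square-root potentials and minimax duality appear in \citet{LS}, and control of regret by offline regression error in \citet{SLX}. Restricting attention to the errors of an earlier predictor is a device from optimal PAC learning \citep{Simon,Hanneke}. Proposition \ref{prop:offset} bounds an offset process in the sense of \citet{LRS}. Its proof combines random sampling in the style of \citet{CS} with the leverage score argument of \citet{Cohen}.

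\subsection{Motivations and Contributions}

The existing analyses charge the regret to the information gained about $\theta^*$ at a fine resolution, which can be of order $d\log T$. A better bound has to separate out the information that matters for the decisions. Treating the losses as constants, our contributions are as follows.
\begin{itemize}
\item For fixed bounded contexts, TS has Bayesian regret $O(\sqrt{dT\log\log T})$. The scale of the contexts also enters only through an iterated logarithm (Theorem \ref{thm:fixed}).
\item For exchangeable contexts, TS has expected regret $O(\sqrt{d/t})$ in each round $t$. There is no dependence on norms, slopes or eigenvalues, and no lower-order term (Theorem \ref{thm:exch}).
\item Every policy can be forced to incur Bayesian regret $\Omega(\sqrt{dT})$ (Theorem \ref{thm:lower}). For i.i.d.\ contexts on a countable set, the rate $\sqrt{dT}$ is also attainable in the frequentist sense (Corollary \ref{cor:minimax}).
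\end{itemize}
Section \ref{sec:fixed} treats fixed contexts, Section \ref{sec:exch} exchangeable contexts, and Section \ref{sec:opt} optimality. The supporting propositions are proved in the appendices.

\section{Bayesian Regret of Thompson Sampling}\label{sec:fixed}

Our first theorem uses the normalisation of \citet{GL}. Throughout, $c$ denotes an absolute constant whose value may change from one occurrence to the next, and $\|\cdot\|$ is the Euclidean norm.

\begin{theorem}\label{thm:fixed}
Let $\pi_0$ be any prior on the unit ball of $\R^d$, and let $x_1,\dots,x_T$ be any fixed sequence with $\|x_t\|_\infty\le x_{\max}$. Then
\[
BR(T,\varphi^{TS})\le c\,\ell\sqrt{dT\log\log(16+T+Tx_{\max})}.
\]
\end{theorem}

By conditioning, the same bound holds for random contexts that are independent of $\theta^*$. The proof uses the whole sequence of contexts, but the policy does not need to know it in advance.

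\subsection{Preliminaries}\label{sec:prelim}

Write $\E_t$ for expectation given $(\F_{t-1},x_t)$, and put $\bar\eta_t=\E_t\eta_t$ and $w_t=\bar\eta_t(1-\bar\eta_t)$. Under this conditioning $A_t$ is independent of $\theta^*$ and has the same mean as $A_t^*$. Since $\Delta_t\ge0$,
\begin{equation}\label{eq:rt}
\E_t\Delta_t=\ell r_t,\qquad r_t:=\E_t[A_t^*(\eta_t-\bar\eta_t)]\in[0,p_t].
\end{equation}

\paragraph{Bernoulli distributions.} Let $\kl$ be the Bernoulli Kullback--Leibler divergence, and define
\[
\chi(z)=\bigl(\sqrt{\sigma(z)},\sqrt{1-\sigma(z)}\bigr),\quad
\rho(z,z')=\|\chi(z)-\chi(z')\|^2,\quad
\psi(u)=\max\{-1,\min\{1,u\}\}.
\]
Thus $\rho\le2$ is a squared Hellinger distance. For $\eta=\sigma(z)$ and $\eta'=\sigma(z')$ we have
\begin{gather}
(\eta'-\eta)^2\le\rho(z,z')\le\kl(\eta',\eta)\le (z'-z)^2/8,\label{eq:standard}\\
\kl(\eta',\eta)\ge\tfrac12\log\Bigl(\frac1{\eta(1-\eta)}\Bigr)(\eta'-\eta)^2,\label{eq:KS}\\
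\tfrac17\eta(1-\eta)\,\psi(z'-z)^2\le\rho(z,z')\le2(\eta'-\eta)\,\psi(z'-z).\label{eq:clip}
\end{gather}
The inequalities \eqref{eq:standard} are standard. For \eqref{eq:KS} we use the refined Pinsker inequality \citep{KS,OW}
\[
\kl(\eta',\eta)\ge\frac{\log((1-\eta)/\eta)}{1-2\eta}(\eta'-\eta)^2 .
\]
Its coefficient, read as $2$ at $\eta=1/2$, is at least $\max\{2,|z|\}$, while $1/(\eta(1-\eta))\le4e^{|z|}$.

For \eqref{eq:clip}, let $a=|\log(\eta'/\eta)|$ and $a'=|\log((1-\eta')/(1-\eta))|$, so that $a+a'=u:=|z'-z|$. Direct calculation gives
\[
\rho(z,z')=|\eta'-\eta|\,[\tanh(a/4)+\tanh(a'/4)].
\]
The bracket lies between $\tanh(u/4)\ge\tanh(1/4)\psi(u)$ and $\min\{2,u/4\}\le2\psi(u)$. Also $|\sigma''|\le\sigma'$ implies $|\eta'-\eta|\ge\eta(1-\eta)(1-e^{-1})\psi(u)$. Finally $(1-e^{-1})\tanh(1/4)>1/7$.

\paragraph{Covering and chaining.} Let $N(K,\epsilon)$ be the Euclidean covering number of $K\subset\R^n$. We use two standard results.

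First, let $u_1,\dots,u_n\in\R^d$, and let $g_i:\R\to[0,F_i]$ be monotone functions with $\sum_iF_i^2\le R^2$. Then
\begin{equation}\label{eq:vc}
\log N\bigl(\{(g_i(u_i^\top\theta))_{i\le n}:\theta\in\R^d\},\epsilon\bigr)\le cd\log(2R/\epsilon),\qquad0<\epsilon\le R.
\end{equation}
Indeed, each set $\{\theta:y<g_i(u_i^\top\theta)\}$ is a half-space, empty or all of $\R^d$. The subgraphs therefore have VC dimension at most $cd$, and Theorem 2.6.7 of \citet{VW} applies.

Second, let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_i|\le1$, and let $K$ be a deterministic set of vectors of norm at most $R$. Azuma's inequality and Dudley's bound \citep[Corollary 2.2.5]{VW} give
\begin{equation}\label{eq:dudley}
\Bigl(\E\sup_{y\in K}\Bigl|\sum_i\xi_iy_i\Bigr|^3\Bigr)^{1/3}\le c\int_0^R\sqrt{1+\log N(K,\epsilon)}\,\mathrm d\epsilon .
\end{equation}

\subsection{Proof of Theorem \ref{thm:fixed}}

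We may assume $d\le T$, since the regret is at most $\ell T$. Put $\Lambda=\log(16+T+Tx_{\max})$. Then $\Lambda>e$, $T\le e^\Lambda$ and $\|x_t\|\le e^\Lambda$.

Let $Y_t=(Z_t,A_tC_t)$ be the new data in round $t$, and let $I$ denote mutual information. If a random variable $S$ is independent of $(Z_t,C_t)$ given $(\F_{t-1},\theta^*)$, then
\begin{equation}\label{eq:info}
I(S;Y_t\mid\F_{t-1})=\E\bigl[p_t\kl\bigl(\E[\eta_t\mid\F_{t-1},S],\bar\eta_t\bigr)\bigr].
\end{equation}
Taking $S=\theta^*$ and using the chain rule gives
\begin{equation}\label{eq:total}
\sum_t\E[p_t\kl(\eta_t,\bar\eta_t)]\le I(\theta^*;C_1,\dots,C_T)\le cd\Lambda .
\end{equation}
For the last step, compare the law of the classes given $\theta^*$ with the uniform mixture over an $e^{-2\Lambda}$-net of the unit ball. By \eqref{eq:standard}, the divergence is at most $d\log(3e^{2\Lambda})+Te^{-2\Lambda}/8$.

We sort the rounds according to $p_t$ and $w_t$. The first proposition, proved in Appendix \ref{app:chain}, applies when $p_t$ is bounded below. Its bound improves when the class is highly predictable.

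\begin{proposition}\label{prop:chain}
Let $0<\epsilon\le1/2$ and $\beta\ge1$. Let $a_t\in\{0,1\}$ be $\F_{t-1}$-measurable, and suppose that $a_t=1$ implies $p_t\ge\epsilon$ and $w_t\le e^{-\beta}$. Then
\[
\E\sum_ta_tr_t\le c\sqrt{\frac{d\log(1/\epsilon)}{\beta}\,\E\sum_ta_t}+c\epsilon\sqrt{dT}.
\]
\end{proposition}

The second proposition covers rounds in which $p_t$ is small compared with $w_t$. Its proof, in Appendix \ref{app:hidden}, introduces a sparse stream of Gaussian measurements of the logits, which the learner never sees. Because the stream is sparse, the part of $\eta_t-\bar\eta_t$ that it explains costs only $O(d)$ information in total. Because it is unseen, the unexplained part obeys a Gaussian fourth-moment bound, and so cannot be concentrated on the rare event $\{A_t^*=1\}$.

\begin{proposition}\label{prop:hidden}
With $a_t=\I\{p_t\le w_t^2\Lambda^{-6}\}$, we have $\E\sum_ta_tr_t\le c\sqrt{dT}$.
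\end{proposition}

Set $\epsilon_k=\Lambda^{-12\cdot2^k}$ and $k_*=\lceil\log_2\Lambda\rceil$, so that $\epsilon_{k_*}\le1/T$. As $r_t\ge0$, it suffices to bound the contributions to $\E\sum_tr_t$ of the following sets of rounds.
\begin{enumerate}
\item[(i)] Rounds with $p_t<1/T$ contribute at most $1$, by \eqref{eq:rt}.
\item[(ii)] Rounds with $p_t\le w_t^2\Lambda^{-6}$ contribute at most $c\sqrt{dT}$, by Proposition \ref{prop:hidden}.
\item[(iii)] Rounds with $p_t\ge\epsilon_0$ contribute at most $c\sqrt{dT\log\Lambda}$. This is Proposition \ref{prop:chain} with $\beta=1$, which applies because $w_t\le1/4$.
\item[(iv)] Every other round has $\epsilon_k\le p_t<\epsilon_{k-1}$ for exactly one $k\in\{1,\dots,k_*\}$, and satisfies
\[
w_t<\Lambda^3p_t^{1/2}\le p_t^{1/4}\le\epsilon_k^{1/8}.
\]
Let $T_k$ be the expected number of such rounds with index $k$. Proposition \ref{prop:chain} with $\beta=\frac18\log(1/\epsilon_k)\ge1$ bounds their contribution by $c\sqrt{dT_k}+c\epsilon_k\sqrt{dT}$. Since $\sum_kT_k\le T$ and $\sum_k\epsilon_k\le1$, the sum over $k$ is at most $c\sqrt{dTk_*}$.
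\end{enumerate}
Adding these and using \eqref{eq:rt} gives $BR(T,\varphi^{TS})\le c\ell\sqrt{dT\log\Lambda}$. $\square$

\section{Exchangeable Contexts}\label{sec:exch}

We now drop all boundedness conditions and assume instead that the order of the contexts is uninformative.

\begin{assumption}[Exchangeable Contexts]\label{ass:exch}
The joint law of $(\theta^*,x_1,\dots,x_T)$ is invariant under permutations of the contexts.
\end{assumption}

This covers i.i.d.\ contexts from any distribution, and any fixed list presented in uniformly random order. The contexts may also depend on $\theta^*$, in which case the posterior takes that dependence into account.

\begin{theorem}\label{thm:exch}
Under Assumption \ref{ass:exch}, for any prior on $\R^d$, TS satisfies $\E\Delta_t\le c\,\ell\sqrt{d/t}$ for every $t\le T$. In particular,
\[
BR(T,\varphi^{TS})\le c\,\ell\sqrt{dT}.
\]
\end{theorem}

Here the total information gained about $\theta^*$ is too large to be useful. Instead we bound the regret of a single round by a potential. We show that each time $t$ is tripled the potential halves, up to an error of order $\sqrt{d/t}$.

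\subsection{Proof of Theorem \ref{thm:exch}}

Let $W_j=(x_j,C_j,Z_j)$. These triples are exchangeable jointly with $\theta^*$, and the history before round $s$ is a function of $W_1,\dots,W_{s-1}$. Write $p_s=p_s(x_s)$, where the measurable function $p_s(\cdot)$ is determined by $\F_{s-1}$. By exchangeability,
\begin{equation}\label{eq:future}
p_s(x_j)=\PP(A_j^*=1\mid\F_{s-1},x_j)\qquad\text{for all }j\ge s.
\end{equation}

Put $\chi_j=\chi(x_j^\top\theta^*)$, and let the variance of a vector mean the trace of its covariance. For a sigma-algebra $\G$ define
\[
U(\G,j)=\E\sqrt{\PP(A_j^*=1\mid\G)\Var(\chi_j\mid\G)},\qquad U_t=U(\F_{t-1}\vee x_t,\,t)\le1,
\]
where $\vee$ denotes the jointly generated sigma-algebra. By \eqref{eq:rt}, Cauchy--Schwarz and \eqref{eq:standard},
\begin{equation}\label{eq:regU}
\E\Delta_t\le\ell U_t .
\end{equation}
Conditional Cauchy--Schwarz and the law of total variance show that $U(\G,j)$ cannot increase when $\G$ is enlarged. Hence $U_{t+1}\le U(\F_{t-1}\vee x_{t+1},t+1)=U_t$.

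Fix $n$ with $3n\le T$, and let
\[
J=\{n+1,\dots,2n\},\qquad \G=\F_{2n}\vee(x_{2n+1},\dots,x_{3n}).
\]
The next proposition, proved in Appendix \ref{app:block}, says that the rounds in $J$ reduce a total weighted error $L$ to order $\sqrt{dL}+d$, even though their classes are revealed adaptively.

\begin{proposition}\label{prop:block}
Let $b:\R^d\to[0,1]$ and $\bar\chi:\R^d\to[0,1]^2$ be measurable functions determined by $\F_n$, and let $L=n\,\E[b(x_{n+1})\|\chi_{n+1}-\bar\chi(x_{n+1})\|^2]$. With $q_s=\min\{b(x_{s+n}),p_s(x_{s+n})\}$,
\[
\sum_{s\in J}\E\bigl[q_s\Var(\chi_{s+n}\mid\G)\bigr]\le c\bigl(\sqrt{dL}+d\bigr).
\]
\end{proposition}

We use it to prove that
\begin{equation}\label{eq:recursion}
nU_{3n}^2\le c\bigl(U_n\sqrt{dn}+d\bigr).
\end{equation}
If $U_{n+1}=0$ this follows from monotonicity, so suppose $U_{n+1}>0$. Let $\bar\chi(x)$ and $v(x)$ be the conditional mean and variance of $\chi_{n+1}$ given $\F_n$ and $x_{n+1}=x$. Choose
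\[
b(x)=\min\Bigl\{1,\ U_{n+1}\sqrt{p_{n+1}(x)/v(x)}\Bigr\},
\]
with $b(x)=1$ if $v(x)=0$. Then $bv\le U_{n+1}\sqrt{p_{n+1}v}$, so $L\le nU_{n+1}^2\le nU_n^2$.

Fix $s\in J$ and put $j=s+n$. By \eqref{eq:future}, both $p_s(x_j)$ and $p_{n+1}(x_j)$ are almost surely positive on $\{A_j^*=1\}$, and so is $q_s$. Note that $q_s$ is $\G$-measurable. With the convention $0/0=0$, \eqref{eq:future} gives
\[
\E\frac{\PP(A_j^*=1\mid\G)}{q_s}=\E\frac{A_j^*}{q_s}
\le\E\frac{A_j^*}{p_s(x_j)}+\frac1{U_{n+1}}\E\frac{A_j^*\sqrt{v(x_j)}}{\sqrt{p_{n+1}(x_j)}}\le2 .
\]
Since $\G\subset\F_{3n-1}\vee x_{3n}$, we have $U_{3n}\le U(\G,3n)$, and this equals $U(\G,j)$ by exchangeability. Cauchy--Schwarz now yields
\[
U_{3n}^2\le2\,\E[q_s\Var(\chi_{s+n}\mid\G)].
\]
Summing over $s\in J$ and applying Proposition \ref{prop:block} proves \eqref{eq:recursion}.

Taking square roots in \eqref{eq:recursion} and using the AM--GM inequality gives $U_{3n}\le\frac12U_n+c\sqrt{d/n}$. The numbers $u_k=U_{3^k}\sqrt{3^k/d}$, for $3^k\le T$, therefore satisfy $u_0\le1$ and $u_{k+1}\le\frac{\sqrt3}2u_k+c$. They are thus bounded by an absolute constant. By monotonicity $U_t\le c\sqrt{d/t}$ for all $t\le T$, and \eqref{eq:regU} completes the proof. $\square$

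\section{Optimality}\label{sec:opt}

If $l_{01}=l_{11}$, action $0$ is always optimal. In every other case a standard hypercube construction shows that the rate $\sqrt{dT}$ cannot be improved.

\begin{theorem}\label{thm:lower}
Let $l_{01}>l_{11}$ and $2\le d\le T$, and put $z_0=-\log(l_{01}-l_{11})$. There are a prior on the unit ball and i.i.d.\ contexts, independent of $\theta^*$ and with $\|x_t\|_\infty\le2\max\{1,|z_0|\}$, such that every policy $\varphi$ has
\[
BR(T,\varphi)\ge\frac{1-1/\ell}{16}\sqrt{dT}.
\]
\end{theorem}

\noindent\emph{Proof.} Let $m\ge d/2$ be the largest power of two not exceeding $d-1$. Let $h_1,\dots,h_m\in\{\pm1\}^m$ be orthogonal, and put $\delta=\sqrt{m/T}\le1$. Each context is $(2z_0,2h_i,0,\dots,0)$ with $i$ uniform. With independent fair signs $s_1,\dots,s_m$, let
\[
\theta^*=\Bigl(\frac12,\ \frac{\delta}{2m}\sum_is_ih_i,\ 0,\dots,0\Bigr).
\]
Then $\|\theta^*\|^2=(1+\delta^2)/4$, and the logit at context $i$ is $z_0+\delta s_i$. As $\ell\sigma(z_0)=1$, the optimal action there is $\I\{s_i=1\}$. The other action has regret at least $\ell\sigma'(z_0)\delta/e=(1-1/\ell)\delta/e$.

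Suppose the current context is $i$, and reveal all earlier classes and all signs except $s_i$. By \eqref{eq:standard}, the divergence between the laws of the earlier data under $s_i=1$ and $s_i=-1$ is at most $(T/m)(2\delta)^2/8=1/2$. By Pinsker's inequality, any policy errs with probability at least $1/4$. Summing over rounds and using $4e\sqrt2<16$ gives the claim. $\square$

\medskip
The argument is unchanged if the learner is shown all contexts in advance. So the same lower bound holds for some fixed sequence, and Theorem \ref{thm:fixed} is within a factor of order $\sqrt{\log\log T}$ of optimal.

Because Theorem \ref{thm:exch} lets the context distribution depend on the parameter, it also has a frequentist consequence.

\begin{corollary}\label{cor:minimax}
For every countable $\mathcal X\subset\R^d$ and every $T$, there is a single policy whose expected regret is at most $c\,\ell\sqrt{dT}$ for every $\theta^*\in\R^d$ and for i.i.d.\ contexts from every distribution $P$ on $\mathcal X$.
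\end{corollary}

\noindent\emph{Proof.} There are countably many sequences of contexts and observations, so the deterministic policies form a compact metrisable product space. For each $(\theta^*,P)$ the expected regret is continuous on this space, by dominated convergence. Mixtures of deterministic policies therefore form a compact convex set on which the regret is continuous and affine.

The minimax theorem of \citet{Fan} allows minimum and supremum to be exchanged for a function that is affine in each of two arguments ranging over convex sets, provided that the minimising argument ranges over a compact set on which the function is continuous. It thus suffices to meet the bound for each finitely supported prior on pairs $(\theta^*,P)$. Such a prior satisfies Assumption \ref{ass:exch}, so Theorem \ref{thm:exch} applies. $\square$

\section{Conclusion}

For fixed losses and exchangeable contexts, the worst-case Bayesian regret of logistic apple tasting is of order exactly $\sqrt{dT}$, and unmodified Thompson Sampling attains it. For an arbitrary fixed sequence of bounded contexts, TS is within a factor of order $\sqrt{\log\log T}$ of this rate. We have not determined whether that remaining factor is necessary. Our results concern exact posterior sampling, and Corollary \ref{cor:minimax} is an existence statement. Comparable guarantees for efficient approximations, such as the P\'olya-Gamma scheme used by \citet{GL}, remain open.

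\appendix

\section{Proof of Proposition \ref{prop:chain}}\label{app:chain}

Let $K=\{(\alpha(x_t,\theta))_{t\le T}:\theta\in\R^d\}\subset\{0,1\}^T$. By \eqref{eq:vc}, $K$ contains an $\epsilon^3\sqrt T$-net whose cardinality has logarithm at most $cd\log(1/\epsilon)$. Let $\phi\in\{0,1\}^T$ be a nearest net point to $A^*=(A_t^*)_{t\le T}$, chosen by a fixed rule. Then $\phi$ is a function of $\theta^*$, its entropy satisfies $H(\phi)\le cd\log(1/\epsilon)$, and it differs from $A^*$ in at most $\epsilon^6T$ coordinates. With $m_t=\E[\eta_t\mid\F_{t-1},\phi]$,
\begin{equation}\label{eq:splitA}
\E\sum_ta_tr_t=\E\sum_ta_t\phi_t(m_t-\bar\eta_t)+\E\sum_ta_t(A_t^*-\phi_t)(\eta_t-\bar\eta_t).
\end{equation}
Below, $a_t/p_t$ means $0$ when $a_t=0$.

For the first term, $\E_tA_t^*=p_t$ and $a_t/p_t\le1/\epsilon$ give
\[
\E\sum_t\frac{a_t\phi_t}{p_t}\le\E\sum_ta_t+\epsilon^5T .
\]
By \eqref{eq:KS}, \eqref{eq:info} and the chain rule,
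\[
\E\sum_ta_tp_t(m_t-\bar\eta_t)^2\le\frac2\beta\sum_tI(\phi;Y_t\mid\F_{t-1})\le\frac{2H(\phi)}\beta\le\frac{cd\log(1/\epsilon)}\beta .
\]
By Cauchy--Schwarz, the first term of \eqref{eq:splitA} is at most the square root of the product of these two bounds. This has the required form, since $\epsilon^5\log(1/\epsilon)\le\epsilon^2$ and $\beta\ge1$.

For the second term, let $\xi_t=\epsilon a_tA_t(C_t-\bar\eta_t)/p_t$. These are martingale differences for $(\F_t)$, bounded by $1$, and
\[
\E[\xi_t\mid\F_{t-1},\theta^*]=\epsilon a_t(\eta_t-\bar\eta_t).
\]
The second term therefore equals $\epsilon^{-1}\E\sum_t(A_t^*-\phi_t)\xi_t$. The vector $A^*-\phi$ lies in the deterministic set of elements of $K-K$ with norm at most $\epsilon^3\sqrt T$. As $N(K-K,u)\le N(K,u/2)^2$, \eqref{eq:vc} and \eqref{eq:dudley} bound the second term by
\[
\frac c\epsilon\int_0^{\epsilon^3\sqrt T}\sqrt{d\log(4\sqrt T/u)}\,\mathrm du\le c\epsilon^2\sqrt{dT\log(1/\epsilon)}\le c\epsilon\sqrt{dT}.\qquad\square
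\]

\section{Proof of Proposition \ref{prop:hidden}}\label{app:hidden}

Put $z_t=x_t^\top\theta^*$ and $\gamma_t=a_t\Lambda p_t^{3/2}$. Then $\gamma_t\le1$, because $a_t=1$ implies $p_t\le\Lambda^{-6}$. Take $\zeta_0\sim\mathcal N(0,I_d)$, $\zeta_t\sim\mathcal N(0,1)$ and uniform variables $Z'_t$, independent of each other and of everything defined so far. Define
\[
G_t=\I\{Z_t'<\gamma_t\},\qquad O_0=\theta^*+\zeta_0,\qquad O_t=G_t(z_t+\zeta_t),
\]
and $S_t=(O_0,G_1,O_1,\dots,G_t,O_t)$. These variables do not influence the learner. With $m_t=\E[\eta_t\mid\F_{t-1},S_{t-1}]$,
\begin{equation}\label{eq:splitB}
\E\sum_ta_tr_t=\E\sum_ta_tA_t^*(m_t-\bar\eta_t)+\E\sum_ta_tA_t^*(\eta_t-m_t).
\end{equation}

\paragraph{The explained part.} Cauchy--Schwarz gives $\E_t[A_t^*(m_t-\bar\eta_t)]\le(p_t\E_t(m_t-\bar\eta_t)^2)^{1/2}$. By a second application, together with \eqref{eq:standard} and \eqref{eq:info}, the first term of \eqref{eq:splitB} is at most
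\begin{equation}\label{eq:explained}
\Bigl(T\sum_tI(S_{t-1};Y_t\mid\F_{t-1})\Bigr)^{1/2}.
\end{equation}
We show that the sum is at most $cd$. Let $\Psi_t=I(\theta^*;S_t\mid\F_t)\ge0$. Comparison with $\mathcal N(0,I_d)$ gives $\Psi_0\le\E\|\theta^*\|^2/2\le1/2$. Given $(\F_{t-1},\theta^*)$, the variables $S_{t-1}$ and $Y_t$ are independent. The chain rule therefore gives
\begin{align*}
\Psi_{t-1}&=I(\theta^*;S_{t-1}\mid\F_t)+I(S_{t-1};Y_t\mid\F_{t-1}),\\
\Psi_t&=I(\theta^*;S_{t-1}\mid\F_t)+I(\theta^*;G_t,O_t\mid\F_t,S_{t-1}).
\end{align*}
For any distribution $Q_t$ on $\R$ determined by $\F_{t-1}$, the last term is at most $\E[\gamma_tD_t]$, where $D_t=D_{KL}(\mathcal N(z_t,1)\,\|\,Q_t)$. Telescoping,
\begin{equation}\label{eq:telescope}
\sum_tI(S_{t-1};Y_t\mid\F_{t-1})\le\frac12+\sum_t\E[\gamma_tD_t].
\end{equation}
Let $\bar z_t=\sigma^{-1}(\bar\eta_t)$, and choose
\[
Q_t=\Bigl(1-\frac1{2T}\Bigr)\mathcal N(\bar z_t,1)+\frac1{2T}\,\mathcal N(0,1+e^{2\Lambda}).
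\]
Keeping only the first component gives $D_t\le1/T+(z_t-\bar z_t)^2/2$. Keeping only the second, and using $|z_t|\le e^\Lambda$, gives $D_t\le\log(2T)+\frac12\log(1+e^{2\Lambda})\le3\Lambda$. In particular all the information terms above are finite. By \eqref{eq:clip} and \eqref{eq:standard},
\[
D_t\le\frac1T+3\Lambda\,\psi(z_t-\bar z_t)^2\le\frac1T+\frac{21\Lambda}{w_t}\kl(\eta_t,\bar\eta_t).
\]
The definition of $a_t$ implies $\gamma_t\Lambda/w_t\le p_t/\Lambda$. So \eqref{eq:total} bounds the right side of \eqref{eq:telescope} by $cd$, and \eqref{eq:explained} is at most $c\sqrt{dT}$.

\paragraph{The unexplained part.} Define
\[
V_t=I_d+\sum_{s=1}^{t-1}G_sx_sx_s^\top,\qquad
\hat\theta_t=V_t^{-1}\Bigl(O_0+\sum_{s=1}^{t-1}x_sO_s\Bigr),\qquad
\lambda_t=\min\{1,x_t^\top V_t^{-1}x_t\},
\]
and let $\mathcal K_t=\F_{t-1}\vee(G_1,\dots,G_{t-1})$. We have
\[
\hat\theta_t-\theta^*=V_t^{-1}\Bigl(\zeta_0+\sum_{s=1}^{t-1}G_sx_s\zeta_s\Bigr).
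\]
The $\zeta_s$ are independent of $\mathcal K_t$, so given $\mathcal K_t$ this vector is exactly $\mathcal N(0,V_t^{-1})$. As $\sigma$ takes values in $[0,1]$ and is $\frac14$-Lipschitz, $X_t=\eta_t-\sigma(x_t^\top\hat\theta_t)$ satisfies $\E[X_t^4\mid\mathcal K_t]\le\lambda_t^2$. Also $\eta_t-m_t=X_t-\E[X_t\mid\F_{t-1},S_{t-1}]$, so
\[
\E[(\eta_t-m_t)^4\mid\mathcal K_t]\le16\lambda_t^2 .
\]
The indicators $G_1,\dots,G_{t-1}$ are functions of $\F_{t-1}$ and independent uniform variables, so $\PP(A_t^*=1\mid\mathcal K_t)=p_t$. H\"older's inequality now gives
\[
\E[A_t^*(\eta_t-m_t)\mid\mathcal K_t]\le2p_t^{3/4}\lambda_t^{1/2}.
\]
By Cauchy--Schwarz and $\E[G_t\mid\mathcal K_t]=\gamma_t$, the second term of \eqref{eq:splitB} is at most
\[
2\Bigl(\frac T\Lambda\E\sum_t\gamma_t\lambda_t\Bigr)^{1/2}=2\Bigl(\frac T\Lambda\E\sum_tG_t\lambda_t\Bigr)^{1/2}.
\]
Finally, $\min\{1,u\}\le2\log(1+u)$ and the matrix determinant lemma give
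\[
\sum_tG_t\lambda_t\le2\log\det V_{T+1}\le2d\log(1+Te^{2\Lambda})\le cd\Lambda .
\]
Thus the second term is also at most $c\sqrt{dT}$. $\square$

\section{Proof of Proposition \ref{prop:block}}\label{app:block}

We need the following bound for clipped linear functions, proved in Appendix \ref{app:offset}. It does not depend on the number of vectors or on their norms.

\begin{proposition}\label{prop:offset}
Let $u_1,\dots,u_n\in\R^d$ be fixed, and let $\xi_1,\dots,\xi_n$ be martingale differences with $|\xi_i|\le1$. For $k\in\{1,2\}$ and $0<\beta\le1$,
\[
\E\sup_{\delta\in\R^d}\sum_i\bigl[\xi_i\psi(u_i^\top\delta)^k-\beta\psi(u_i^\top\delta)^2\bigr]\le\frac{cd}\beta .
\]
\end{proposition}

Using fresh randomness, draw $\theta'$ from the conditional law of $\theta^*$ given $\G$. The variables $Z_{2n+1},\dots,Z_{3n}$ are independent of $(\theta^*,\theta',\G)$. Hence $\theta^*$ and $\theta'$ are i.i.d.\ given $\G^+=\G\vee(Z_{2n+1},\dots,Z_{3n})$. We may swap them in any expectation whose other arguments are $\G^+$-measurable.

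For $n<j\le3n$ and $s\in J$, put
\begin{align*}
B_j&=\I\{Z_j<b(x_j)\},& A_{s,j}&=\I\{Z_j<p_s(x_j)\},\\
e_j(\theta)&=\|\chi(x_j^\top\theta)-\bar\chi(x_j)\|^2,& \rho_j&=\rho(x_j^\top\theta^*,x_j^\top\theta').
\end{align*}
Then $A_{s,s}=A_s$. By the triangle inequality, exchangeability and swapping,
\begin{equation}\label{eq:L}
\rho_j\le2e_j(\theta^*)+2e_j(\theta'),\qquad \E[B_je_j(\theta^*)]=\E[B_je_j(\theta')]=L/n .
\end{equation}
Define the out-of-sample and in-sample errors
\[
R_{\rm out}=\E\sum_{s\in J}A_{s,s+n}B_{s+n}\rho_{s+n},\qquad R_{\rm in}=\E\sum_{s\in J}A_sB_s\rho_s .
\]
We have $A_{s,s+n}B_{s+n}=\I\{Z_{s+n}<q_s\}$ and $\E[\rho_j\mid\G^+]=2\Var(\chi_j\mid\G)$. So $R_{\rm out}$ is twice the quantity to be bounded, and the following two steps prove the proposition.

\paragraph{Step 1: $R_{\rm out}\le2R_{\rm in}+c\sqrt{dL}$.} Let
\[
f_j(\theta)=B_j\min\{\rho(x_j^\top\theta^*,x_j^\top\theta),\ 2e_j(\theta^*)\}.
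\]
By \eqref{eq:L}, $\rho_j\le\min\{\rho_j,2e_j(\theta^*)\}+\min\{\rho_j,2e_j(\theta')\}$. Swapping $\theta^*$ and $\theta'$ in the second summand gives $R_{\rm out}\le2\E\sum_sA_{s,s+n}f_{s+n}(\theta')$. Since $f_s(\theta')\le B_s\rho_s$,
\begin{equation}\label{eq:sym}
R_{\rm out}\le2R_{\rm in}+2\,\E\sup_\theta\sum_{s\in J}\bigl[A_{s,s+n}f_{s+n}(\theta)-A_{s,s}f_s(\theta)\bigr].
\end{equation}

The supremum is a function of $\theta^*$ and $W_1,\dots,W_{3n}$. By exchangeability we can generate these as follows. Draw them from their joint law, and rename the triples in positions $s+n$ and $s$ as $W_s^+$ and $W_s^-$, for $s\in J$. Then draw independent fair signs $\omega_s$ and set $(W_{s+n},W_s)=(W_s^{\omega_s},W_s^{-\omega_s})$.

Condition on everything except the signs. This fixes $b$ and $\bar\chi$. The sum in \eqref{eq:sym} becomes
\[
\sum_{s\in J}\omega_sA_s^+f_s^+(\theta)-\sum_{s\in J}\omega_sA_s^-f_s^-(\theta).
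\]
Here $f_s^\pm$ is computed from $W_s^\pm$ and does not depend on the signs, while $A_s^\pm=\I\{Z_s^\pm<p_s(x_s^\pm)\}$ depends only on the signs before $s$. Thus $(\omega_sA_s^+)$ and $(\omega_sA_s^-)$ are martingale difference sequences.

As a function of $x_j^\top\theta$, $f_j$ is non-increasing up to $x_j^\top\theta^*$, zero there, and non-decreasing afterwards. It is therefore a sum of two monotone functions with values in $[0,F_j]$, where $F_j=2B_j\min\{1,e_j(\theta^*)\}$. By \eqref{eq:vc} and \eqref{eq:dudley}, the conditional expectation of the supremum is at most $c(d\sum_{j=n+1}^{3n}F_j^2)^{1/2}$. By \eqref{eq:L}, $\E\sum_jF_j^2\le8L$. Jensen's inequality completes the step.

\paragraph{Step 2: $R_{\rm in}\le c(\sqrt{dL}+d)$.} All sums in this step are over $s\in J$. Put $\eta_s'=\sigma(x_s^\top\theta')$ and $\psi_s=\psi(x_s^\top(\theta'-\theta^*))$. Then
\[
(\eta_s'-\eta_s)\psi_s=(C_s-\eta_s)\psi_s+(C_s-\eta_s')(-\psi_s).
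\]
Swapping $\theta^*$ and $\theta'$ interchanges the two summands, and $A_sC_s$ is $\G$-measurable. So \eqref{eq:clip} gives
\begin{equation}\label{eq:Rin}
R_{\rm in}\le4\,\E\sum_sA_sB_s(C_s-\eta_s)\psi_s .
\end{equation}

Given all variables so far, draw independent $\tilde C_s\sim\mathrm{Bernoulli}(\eta_s)$, and let $D_s=C_s-\tilde C_s$. Averaging over $\tilde C_s$ turns $D_s$ into $C_s-\eta_s$, and turns $|D_s|$ into
\begin{equation}\label{eq:abs}
|C_s-\eta_s|=2\eta_s(1-\eta_s)+(1-2\eta_s)(C_s-\eta_s).
\end{equation}
Let $M=\E\sum_sB_s|D_s|\psi_s^2\le n$.

Now condition on $\theta^*$, all contexts, all $Z_j$, the classes $C_1,\dots,C_n$, and the sums $C_s+\tilde C_s$ for $s\in J$. The vectors $u_s=B_s|D_s|x_s$ are then fixed. The nonzero $D_s$ are independent fair signs, and $A_s$ is determined by the earlier ones. We apply Proposition \ref{prop:offset} twice: with $\xi_s=A_sD_s$ and $k=1$, and with $\xi_s=(1-2\eta_s)D_s$, $k=2$ and $\beta=1/2$. Each supremum is at least its value at $\delta=\theta'-\theta^*$. Taking expectations,
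\begin{align}
\E\sum_sA_sB_s(C_s-\eta_s)\psi_s&\le\beta M+cd/\beta\qquad(0<\beta\le1),\label{eq:first}\\
\E\sum_sB_s(1-2\eta_s)(C_s-\eta_s)\psi_s^2&\le M/2+cd.\label{eq:second}
\end{align}
By \eqref{eq:abs}, \eqref{eq:clip}, \eqref{eq:second} and \eqref{eq:L},
\[
M\le14\,\E\sum_sB_s\rho_s+M/2+cd\le56L+M/2+cd .
\]
Hence $M\le c(L+d)$. Choosing $\beta=\sqrt{d/(L+d)}$ in \eqref{eq:first} and using \eqref{eq:Rin} gives $R_{\rm in}\le c\sqrt{d(L+d)}$. $\square$

\section{Proof of Proposition \ref{prop:offset}}\label{app:offset}

Write $y(\delta)=(\psi(u_i^\top\delta))_{i\le n}$ and $K_r=\{y(\delta):\|y(\delta)\|\le r\}$. The main step is the local entropy bound
\begin{equation}\label{eq:local}
\log N(K_r,\epsilon)\le cd\log(2r/\epsilon)\qquad\text{for }r^2\ge2d,\quad0<\epsilon\le r.
\end{equation}
Let $\mathcal D\subset\R^d$ be a finite set whose images $y(\delta)$ lie in $K_r$ and are more than $\epsilon$ apart. It suffices to bound $\log|\mathcal D|$ by the right side of \eqref{eq:local}.

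\paragraph{Finding an ellipsoid.} Choose $\nu>0$ with $\nu\|\delta\|^2\le d$ for all $\delta\in\mathcal D$. Let $G\subset\{1,\dots,n\}$ contain each index independently with probability $\gamma=d/r^2\le1/2$. Put
\[
V_G=\nu I_d+\sum_{i\in G}u_iu_i^\top,\qquad\lambda_i(G)=\min\{1,u_i^\top V_G^{-1}u_i\}.
\]
Fix $\delta\in\mathcal D$, and let $O=\{i:|u_i^\top\delta|>1\}$. Then $|O|\le r^2$, so the event $\mathcal E=\{G\cap O=\emptyset\}$ has probability at least $(1-\gamma)^{r^2}\ge4^{-d}$. Given $\mathcal E$, the indices outside $O$ are still included independently with probability $\gamma$. Hence
\[
\E[\delta^\top V_G\delta\mid\mathcal E]\le d+\gamma r^2=2d .
\]
The Sherman--Morrison formula gives $\lambda_i(G)\le2u_i^\top V_{G\cup\{i\}}^{-1}u_i$. Moreover,
\[
\E\Bigl[\sum_{i\notin O}u_i^\top V_{G\cup\{i\}}^{-1}u_i\Bigm|\mathcal E\Bigr]
=\frac1\gamma\E\Bigl[\sum_{i\in G}u_i^\top V_G^{-1}u_i\Bigm|\mathcal E\Bigr]\le\frac d\gamma=r^2 .
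\]
So $\E[\sum_i\lambda_i(G)\mid\mathcal E]\le|O|+2r^2\le3r^2$. By Markov's inequality, the two bounds
\[
\delta^\top V_G\delta\le8d,\qquad\sum_i\lambda_i(G)\le12r^2
\]
hold together with unconditional probability at least $4^{-d}/2$. Averaging over $\delta\in\mathcal D$, there is a single $G$ for which the second bound holds and the first holds on a subset $\mathcal D'\subset\mathcal D$ with $|\mathcal D'|\ge4^{-d}|\mathcal D|/2$. Fix this $G$ and write $V=V_G$.

\paragraph{Counting inside the ellipsoid.} The set $\mathcal I=\{i:\lambda_i(G)=1\}$ has at most $12r^2$ elements. Apply \eqref{eq:vc} to the function $1+\psi$ on these coordinates, with $R=7r$. This splits $\mathcal D'$ into at most $(2r/\epsilon)^{cd}$ groups such that, within each group, the restrictions of $y(\delta)$ to $\mathcal I$ are at most $\epsilon/2$ apart.

Let $\Sigma=\sum_{i\notin\mathcal I}u_iu_i^\top$, so that $\operatorname{tr}(V^{-1}\Sigma)\le12r^2$. Since $\psi$ is $1$-Lipschitz, distinct $\delta,\delta'$ in the same group satisfy $(\delta-\delta')^\top\Sigma(\delta-\delta')>\epsilon^2/4$. Consider the ellipsoids
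\[
E_1=\Bigl\{u:u^\top\frac{V}{8d}u\le1\Bigr\},\qquad
E_2=\Bigl\{u:u^\top\Bigl(\frac V{8d}+\frac{16\Sigma}{\epsilon^2}\Bigr)u\le1\Bigr\}\subset E_1 .
\]
Within a group, the translates $\delta+E_2$ are disjoint and lie in $2E_1$. Comparing volumes and applying AM--GM to the eigenvalues, the size of a group is at most
\[
2^d\det\Bigl(I_d+\frac{128d}{\epsilon^2}V^{-1}\Sigma\Bigr)^{1/2}\le2^d\Bigl(1+\frac{1536r^2}{\epsilon^2}\Bigr)^{d/2}.
\]
Multiplying by the number of groups and by $2\cdot4^d$ proves \eqref{eq:local}.

\paragraph{Peeling.} Let $X_r=\sup_{y\in K_r}|\sum_i\xi_iy_i^k|$. On $[-1,1]^n$, coordinatewise squaring is $2$-Lipschitz and does not increase the norm. So for both values of $k$, \eqref{eq:local} and \eqref{eq:dudley} give $\E X_r^3\le cr^3d^{3/2}$ whenever $r^2\ge2d$.

Set $r_j=2^j\sqrt{2d}/\beta$. Splitting according to the size of $\|y(\delta)\|$, the supremum in the proposition is at most
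\[
X_{r_0}+\sum_{j\ge1}(X_{r_j}-\beta r_{j-1}^2)_+ .
\]
Since $(x-a)_+\le x^3/a^2$ for $x\ge0$ and $a>0$, its expectation is at most
\[
cr_0\sqrt d+\sum_{j\ge1}\frac{cd^{3/2}}{\beta^2r_j}\le\frac{cd}\beta.\qquad\square
\]

\end{document}
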